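# MORSE PROGRAMS BY CUBING THE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujiwara [5], building on Spingarn and Rockafellar [13], studied the programs

$$(R^u_{v,w})\qquad \text{minimize }\{f(x)-u^Tx\ \text{ subject to }\ g(x)\le b+v,\ h(x)=c+w\}$$

on $R^n$. He proved that if $f\in C^2$ and $g,h\in C^{\max(2,n)}$, then for almost every $(u,v,w)$ this is a strong Morse program with at most one global solution. That is, besides uniqueness, the active gradients are independent, the critical points are nondegenerate, and the active constraints have nonzero multipliers.

We give a shorter proof. Write each Lagrange multiplier as a cube, $\lambda_i=t_i^3$. The first order conditions then define a $C^1$ map between spaces of equal dimension, whose Jacobian is singular wherever a multiplier vanishes. Nondegeneracy and strict complementary slackness therefore come together, from one application of the easiest case of Sard's theorem. Earlier proofs give strict complementary slackness an argument of its own. That argument disappears here, along with the manifolds with boundary and normal bundles of [5].

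The steps are the cubing argument (Lemma 2) and a direct proof of uniqueness (Lemma 3). They yield the main theorem (Theorem A), which contains Theorems C, K, M and O of [5].

The last section adds unperturbed constraints that satisfy a rank condition (Theorem B). There $C^2$ data suffice at all points that have multipliers. Independence at all feasible points is proved for $C^{\max(2,n)}$ constraints, and an example shows that it can fail when the unperturbed ones are only $C^2$.

## TABLE OF CONTENTS

I. Basic Definitions and Notation
II. Equality Constraints
III. Equality and Inequality Constraints
IV. Fixed and Variable Constraints
V. Appendix

## I. Basic Definitions and Notation

"Almost every" refers to Lebesgue measure. Gradients $\nabla f$ are column vectors, and $D$, $D^2$ denote first and second derivatives. We write $f_u(x)=f(x)-u^Tx$. For an index set $J$, $g_J$ is the list of components $g_j$, $j\in J$. Any list of constraints may be empty.

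A point $y$ is a *regular value* of a map $F$ if $DF$ is onto at each point of $F^{-1}(y)$. Let $M$ be a $C^2$ manifold with a local parametrization $\phi$, $\phi(0)=x$. The point $x$ is *critical* for $f$ on $M$ if $D(f\circ\phi)(0)=0$, and *nondegenerate* if in addition $D^2(f\circ\phi)(0)$ is nonsingular. A *Morse function* has only nondegenerate critical points.

Beyond calculus, the proof of the main theorem uses only the theorems of Sard and Fubini, which are stated in the appendix.

## II. Equality Constraints

Let $f:R^n\to R$ and $a:R^n\to R^k$ be of class $C^2$. We begin with

$$(P)\qquad \text{minimize }\{f(x)\ \text{ subject to }\ a(x)=d\}$$

and its perturbations

$$(P^u_v)\qquad \text{minimize }\{f_u(x)\ \text{ subject to }\ a(x)=d+v\}.$$

**Definition.** $(x,\lambda)$ is a *Lagrange pair* of $(P)$ if $a(x)=d$ and $\nabla f(x)+\sum_i\lambda_i\nabla a_i(x)=0$. Put

$$T=\operatorname{Ker}Da(x),\qquad \mathcal L=D^2f(x)+\sum_i\lambda_iD^2a_i(x).$$

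The pair is *strict* if

(i) the gradients $\nabla a_i(x)$ are linearly independent;

(ii) every $\lambda_i$ is nonzero;

(iii) $\xi\in T$ and $\mathcal L\xi\perp T$ imply $\xi=0$.¹

Note that $T^\perp$ is always the span of the $\nabla a_i(x)$. The first lemma is the standard translation into the language of Morse functions.

**Lemma 1.** *Let (i) hold at a point $x$ of $M=a^{-1}(d)$. Then $x$ is critical for $f$ on $M$ iff it belongs to a Lagrange pair $(x,\lambda)$, and $\lambda$ is unique. The Hessian of $f$ on $M$ at such a point is the quadratic form $\mathcal L$ on $T$, so $x$ is nondegenerate iff (iii) holds.*

*Proof.* Near $x$, $M$ is a $C^2$ manifold with tangent space $T$. So $x$ is critical iff $\nabla f(x)\in T^\perp$, that is, iff $\lambda$ exists. Uniqueness follows from (i). The function $\ell=f+\lambda^T(a-d)$ equals $f$ on $M$ and has zero gradient at $x$. Hence

$$D^2(f\circ\phi)(0)=D^2(\ell\circ\phi)(0)=D\phi(0)^T\mathcal L\,D\phi(0),$$

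and $D\phi(0)$ is an isomorphism onto $T$. Q.E.D.

**Lemma 2.** *If $f,a\in C^2$, then for almost every $(u,v)$ all Lagrange pairs of $(P^u_v)$ are strict.*

*Proof.* Define a $C^1$ map $\Phi:R^n\times R^k\to R^n\times R^k$ by

$$\Phi(x,t)=\Big(\nabla f(x)+\sum_i t_i^3\,\nabla a_i(x),\ \ a(x)\Big).$$

By Sard's theorem, $(u,d+v)$ is a regular value of $\Phi$ for almost every $(u,v)$. Fix such a $(u,v)$ and a Lagrange pair $(x,\lambda)$ of $(P^u_v)$. Let $t_i$ be the real cube root of $\lambda_i$. Then $\Phi(x,t)=(u,d+v)$, so the derivative

$$D\Phi(x,t)(\xi,\tau)=\Big(\mathcal L\xi+\sum_i\tau_i\,3t_i^2\,\nabla a_i(x),\ \ Da(x)\xi\Big)\tag{1}$$

is onto. The dimensions being equal, it is one-to-one.

Taking $\xi=0$ in (1), we see that the vectors $3t_i^2\nabla a_i(x)$ are linearly independent. This proves both (i) and (ii).

These vectors therefore span $T^\perp$. If $\xi\in T$ and $\mathcal L\xi\perp T$, we can choose $\tau$ so that (1) vanishes, and so $\xi=0$. This proves (iii). Q.E.D.

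**Remark.** With $\lambda_i$ in place of $t_i^3$, $\Phi$ is the usual map of first order conditions. It appears in [5, Theorem B], together with the kernel argument for (iii), and in a set-valued form for semialgebraic problems in [3]. Its regular values give no information on (ii), which is then obtained by a separate dimension count. In [5] this count is made on the normal bundle along a boundary (Theorem L, Lemma 10, Proposition 11), for each active set and each added constraint. The recent proof of Jiang, He, Hong and Zhang [6, Theorem 3.2] likewise applies transversality to an auxiliary system for each active set and each index.

Power substitutions are themselves old. Mangasarian [10] and Zangwill and Garcia [14] use them to write complementarity conditions as differentiable equations, and squared variables are studied in [2]. The step we have not seen elsewhere is to use the vanishing derivative of the substitution to make Sard's theorem deliver (ii).

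¹ Condition (iii) says that $\mathcal L$, followed by orthogonal projection onto $T$, is an isomorphism of $T$. The phrase "induces an isomorphism" in [5] must be read in this way. The equality $\mathcal LT=T$ in [5, Lemma 3] fails for $f=x_1^2+x_1x_2$, $a=x_2$, under every perturbation $(u,v)$.

## III. Equality and Inequality Constraints

Now let $g:R^n\to R^m$ and $h:R^n\to R^p$ be of class $C^2$, and consider

$$(R)\qquad \text{minimize }\{f(x)\ \text{ subject to }\ g(x)\le b,\ h(x)=c\}$$

with its perturbations $(R^u_{v,w})$. For $J\subseteq\{1,\dots,m\}$ let $M_J=\{x\mid g_J(x)=b_J,\ h(x)=c\}$.

**Definition** (Fujiwara [5]). $(R)$ is a *strong Morse program* if, for every $J$,

(a) $(b_J,c)$ is a regular value of $(g_J,h)$;

(b) $f$ is a Morse function on $M_J$;

(c) at each critical point of $f$ on $M_J$, the multipliers of the constraints defining $M_J$ are all nonzero.

We require (c) at infeasible critical points too, which is slightly more than [5] asks.

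Uniqueness of the global solution needs no differentiability.²

**Lemma 3.** *Let $f$ be continuous and let $Z\subseteq R^n\times R^q$ be closed. For almost every $(u,z)$, the function $f_u$ has at most one global minimum point on $Z_z=\{x\mid(x,z)\in Z\}$.*

*Proof.* Fix a coordinate $i$ and rationals $\rho<\sigma$. Put

$$A(u,z)=\inf\{f_u(x)\mid x\in Z_z,\ x_i\le\rho\},\qquad B(u,z)=\inf\{f_u(x)\mid x\in Z_z,\ x_i\ge\sigma\}.$$

These are Borel functions, because the sets $\{A<\theta\}$ and $\{B<\theta\}$ are projections of $\sigma$-compact sets. Let $E$ be the Borel set where $A$ and $B$ are finite and equal. If there are two minimum points, then $(u,z)$ lies in one of the countably many sets $E$.

Raising $u_i$ by $\varepsilon>0$ lowers $A$ by at most $\varepsilon\rho$ and lowers $B$ by at least $\varepsilon\sigma$. So each line parallel to the $u_i$-axis meets $E$ at most once. By Fubini's theorem, $E$ has measure zero. Q.E.D.

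**Theorem A** (Fujiwara [5]). *Let $f\in C^2$ and $g,h\in C^\gamma$, where $\gamma\ge2$ and $\gamma\ge n+1-\max(1,p)$. Then for almost every $(u,v,w)$, $(R^u_{v,w})$ is a strong Morse program and has at most one global solution.*

*Proof.* Fix $J$, and let $a=(g_J,h)$, which has $k=|J|+p$ components. If $k=0$, condition (a) is empty. Otherwise $\gamma\ge n-k+1$, and Sard's theorem for $a$ gives (a) for almost every $(v_J,w)$. By Lemmas 1 and 2, (b) and (c) then hold for almost every $(u,v_J,w)$.

A null set stays null when multiplied by the space of the unused coordinates, and there are finitely many $J$. So $(R^u_{v,w})$ is a strong Morse program for almost every $(u,v,w)$. Finally, apply Lemma 3 with $z=(v,w)$ and $Z=\{(x,v,w)\mid g(x)\le b+v,\ h(x)=c+w\}$. Q.E.D.

**Remark.** Taking $\gamma=\max(2,n)$ gives Theorem O of [5], and Theorems K and M when $p=0$. Taking $m=0$ and $\gamma=\max(2,n-p+1)$ gives its Theorem C.

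The general case of Sard's theorem was used only for (a), exactly as in [13]. No proof can avoid it, since for $m=0$ the assertion that (a) holds almost everywhere is Sard's theorem for $h$. Lemma 2 needs only the elementary case of equal dimensions.

The conclusion of Spingarn and Rockafellar follows at once.

**Corollary 4.** *Let $x$ be a local minimum point of a strong Morse program, with active set $J$. Then the active gradients are independent, the multipliers of the active inequalities are positive, and $\mathcal L$ is positive definite on the tangent space of $M_J$ at $x$.*

*Proof.* Independence is (a). The multipliers of the active inequalities exist and are nonnegative (Appendix (3)), so they are positive by (c). Near $x$ every point of $M_J$ is feasible, so $x$ is a local minimum point on $M_J$. The Hessian there is thus positive semidefinite, and it is nonsingular by (b). Lemma 1 identifies it with $\mathcal L$. Q.E.D.

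² The fact is classical. Fujiwara quotes it from Araujo and Mas-Colell [1], and it is often deduced from Rademacher's theorem (see [4]). Our argument is a form of the familiar monotonicity of minimizers in $u$, arranged so that it also gives measurability in $(u,z)$ jointly.

## IV. Fixed and Variable Constraints

Following Spingarn [12] and Fujiwara [5], we add constraints that are not perturbed:

$$(S^u_{v,w})\qquad \text{minimize }\{f_u(x)\ \text{ subject to }\ g(x)\le b+v,\ h(x)=c+w,\ G(x)\le0,\ H(x)=0\}.$$

For index sets $J$ and $\alpha$, let $(S_{J,\alpha})$ be the program of minimizing $f_u$ subject to

$$g_J(x)=b_J+v_J,\qquad h(x)=c+w,\qquad G_\alpha(x)=0,\qquad H(x)=0.\tag{2}$$

**Theorem B.** *Let $f,g,h,G,H\in C^2$, and let $0$ be a regular value of $(G_\alpha,H)$ for every $\alpha$. Then for almost every $(u,v,w)$:*

(a) *all Lagrange pairs of all the programs $(S_{J,\alpha})$ are strict;*

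(b) *$(S^u_{v,w})$ has at most one global solution;*

(c) *if also $g,h,G,H\in C^n$, then for all $J,\alpha$ the gradients of the constraints (2) are independent at every solution of (2), and $(S^u_{v,w})$ is a strong Morse program.*

*Proof.* Fix $J$ and $\alpha$. Write $a=(a',a'')$, where $a'=(g_J,h)$ has $k$ components and $a''=(G_\alpha,H)$ has $l$. We may assume that $N=\{x\mid a''(x)=0\}$ is nonempty. It is then a $C^2$ manifold of dimension $n-l$.

(a) The map

$$\Phi:N\times R^{k+l}\to R^n\times R^k,\qquad \Phi(x,t)=\Big(\nabla f(x)+\sum_{i=1}^{k+l}t_i^3\nabla a_i(x),\ \ a'(x)\Big)$$

is $C^1$, and both spaces have dimension $n+k$. So for almost every $(u,v,w)$, its derivative is one-to-one at each point $(x,t)$ for which $(x,(t_i^3))$ is a Lagrange pair. This derivative is (1), with $Da'(x)\xi$ as second entry and with $\xi\in\operatorname{Ker}Da''(x)$. The last two paragraphs of the proof of Lemma 2 use only vectors $\xi\in T=\operatorname{Ker}Da'(x)\cap\operatorname{Ker}Da''(x)$, so they apply unchanged.

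(b) This is Lemma 3.

(c) For $k=0$, independence is our hypothesis. For $k\ge1$, apply Sard's theorem to $a'$ on the $C^n$ manifold $N$. For almost every $(v,w)$, $Da'(x)$ maps $\operatorname{Ker}Da''(x)$ onto $R^k$ at each solution of (2). Since $Da''(x)$ is onto, so is $Da(x)$. The rest follows from (a) and Lemma 1. Q.E.D.

**Remark 1.** Suppose that $(R)$ has $C^2$ data and satisfies condition (a) of Section III, and treat all its constraints as fixed. Theorem B(a), (b) and Lemma 1 show that perturbing $u$ alone gives, almost everywhere, a strong Morse program with at most one global solution.

**Remark 2.** At a strict pair, Lemma 1 and Taylor's formula show that $\mathcal L$ is positive definite, negative definite or indefinite on $T$ according as $x$ is a local minimum, a local maximum or a saddle point on the set (2). Thus Theorem B(a) gives all the conclusions of [5, Theorem R], for $C^2$ data, when a critical point means a point with Lagrange multipliers. If all constraints are also $C^n$, then by (c) these points are exactly the critical points in the manifold sense.

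Theorem R is stated in [5] with $G,H$ only $C^2$, although its proof applies Sard's theorem on $N$. In the manifold sense that statement needs more smoothness, as the following variant of a construction of Kaufman [8] shows. The example plays no part in the proofs above.

**Example.** Let $K\subset R^8$ be the product of eight middle-thirds Cantor sets. Stage $j$ of its construction consists of $256^j$ cubes of side $3^{-j}$. Match these, preserving inclusion, with the $256^j$ grid squares of side $16^{-j}$ in $[0,1]^2$. Let $z_Q$ be the center of the square matched with the cube $Q$, let $Q'$ be the parent of $Q$, and let $Q_0$ be the unit cube.

By translating and dilating one smooth function, choose $\chi_Q:R^8\to[0,1]$ equal to $1$ within distance $3^{-j}/9$ of $Q$ and to $0$ beyond distance $3^{-j}/3$, in the maximum norm. Put

$$\psi=z_{Q_0}+\sum_{Q\ne Q_0}\chi_Q\,(z_Q-z_{Q'}).$$

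The terms of stage $j$ have disjoint supports and $C^2$ norm $O((9/16)^j)$, so $\psi\in C^2$. At a point of $K$ we have $D\psi=0$, and $\psi$ is the common point of the corresponding nested squares. Since $\chi_{Q'}=1$ on the support of $\chi_Q$, every point outside $K$ is mapped into one of the countably many segments $[z_{Q'},z_Q]$. Hence for almost every $w\in[0,1]^2$, the set $\psi^{-1}(w)$ is a single point of $K$.

On $R^8\times R^2$ take $H(x,y)=y-\psi(x)$, $h(x,y)=y$ and $c=0$. Then $H$ is a $C^2$ submersion and $h$ is linear. For the above $w$ the feasible set is a single point, which is critical and optimal for every $u$. At that point $DH=Dh$, so independence fails on a set of parameters of positive measure.

## V. Appendix

(1) **Sard's theorem** [11]. Let $X$ be a $q$-dimensional $C^\gamma$ submanifold of a Euclidean space, and let $F:X\to R^k$ be $C^\gamma$, with $k\ge1$ and $\gamma\ge\max(1,q-k+1)$. Then almost every point of $R^k$ is a regular value of $F$. (Sard treats open subsets of $R^q$; countably many charts give this form.)

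(2) **Fubini's theorem**, in the form used. A Borel subset of a Euclidean space has measure zero if it meets each line parallel to a given coordinate axis in at most one point.

(3) **Kuhn–Tucker conditions** (see [7] or [9]; used only in Corollary 4). At a local minimum point of a $C^1$ program where the active gradients are independent, Lagrange multipliers exist, and those of the inequalities $g_i\le b_i$ are nonnegative.

## REFERENCES

[1] A. Araujo and A. Mas-Colell, "Notes on the Smoothing of Aggregate Demand," J. Math. Econ., 5 (1978), 113–127.

[2] L. Ding and S. J. Wright, "On Squared-Variable Formulations," arXiv:2310.01784.

[3] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, "Generic Minimizing Behavior in Semialgebraic Optimization," SIAM J. Optim., 26 (2016), 513–534.

[4] D. Drusvyatskiy and A. S. Lewis, "Generic Nondegeneracy in Convex Optimization," Proc. Amer. Math. Soc., 139 (2011), 2519–2527.

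[5] O. Fujiwara, "Morse Programs," Cowles Foundation Discussion Paper No. 539 (1979). Our citations follow this version. See also "Morse Programs: A Topological Approach to Smooth Constrained Optimization," Math. Oper. Res., 7 (1982), 602–616.

[6] X. Jiang, C. He, M. Hong and S. Zhang, "On the Nature of Regularity Assumptions in Bilevel Optimization with Constrained Lower-level Problem," arXiv:2605.14409 (2026).

[7] H. Th. Jongen, P. Jonker and F. Twilt, *Nonlinear Optimization in Finite Dimensions*, Kluwer, 2000.

[8] R. Kaufman, "A Singular Map of a Cube onto a Square," J. Differential Geom., 14 (1979), 593–594.

[9] D. G. Luenberger, *Introduction to Linear and Nonlinear Programming*, Addison-Wesley, 1973.

[10] O. L. Mangasarian, "Equivalence of the Complementarity Problem to a System of Nonlinear Equations," SIAM J. Appl. Math., 31 (1976), 89–92.

[11] A. Sard, "The Measure of the Critical Values of Differentiable Maps," Bull. Amer. Math. Soc., 48 (1942), 883–890.

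[12] J. E. Spingarn, "On Optimality Conditions for Structured Families of Nonlinear Programming Problems," Math. Programming, 22 (1982), 82–92.

[13] J. E. Spingarn and R. T. Rockafellar, "The Generic Nature of Optimality Conditions in Nonlinear Programming," Math. Oper. Res., 4 (1979), 425–430.

[14] W. I. Zangwill and C. B. Garcia, *Pathways to Solutions, Fixed Points, and Equilibria*, Prentice-Hall, 1981.
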